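# Matrix Completion with Graph Information: A Lower Bound for Every Graph and a Graph That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far similarity graphs can lower the sample complexity of exact matrix completion under the $\psi$-smoothness condition of Wang et al. (2025). Without graphs, incoherent $n\times n$ matrices of rank $r$ need order $nr\log n$ entries. We show that the possible saving is controlled by a slack $K$, the ratio of the permitted roughness to the least roughness that the graphs allow at rank $r$. For every pair of graphs with $K>32$, every estimator needs order $\min\{r,e^{cK}\}\,n\log n$ entries, or a constant fraction of all entries. For ranks up to order $\log n$, an unweighted hypercube of cliques attains this bound, up to the constant in the exponent. The slack is proportional to the condition number, so the condition number can affect the minimax sample complexity exponentially, although it has no effect without graphs. Both results follow from lower and upper bounds for arbitrary graphs in terms of their spectral profile.

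## 1. Introduction

Low-rank matrix completion seeks a rank-$r$ matrix $X\in\mathbb R^{n\times n}$ whose entries are revealed independently with probability $p$. For $\mu$-incoherent matrices, the threshold for exact recovery has order $\mu r\log n/n$. In applications one often also knows two similarity graphs, on the rows and on the columns, and hopes that they reduce the number of entries required.

Wang et al. (2025) formalize this hope for arbitrary graphs. They measure graph quality by a parameter $\psi$ and state that their algorithm GSGD converges linearly when

$$p\gtrsim\Big(\mu^2\kappa^2\vee\frac{\mu\log n}{1+\beta}\vee\frac{\psi}{1+\beta}\Big)\frac{r^2\kappa^2}{n},\tag{1}$$

where $\kappa$ is the condition number and $0<\beta\le1$. The graphs improve (1) by at most a factor of two. This leaves three questions: (1) whether $\psi$-smoothness can ever save an unbounded factor; (2) what the largest possible saving is; and (3) which property of a graph produces it. Our contributions are the following.

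1. **A lower bound for every graph.** At bounded incoherence and slack $K>32$, no graphs save more than a factor of order $r\wedge\log n$. Once $K\ge C\log r$, no graphs save more than a constant.

2. **An example attaining it.** On a hypercube of cliques with bounded slack, $O(n(r+\log n))$ entries suffice at polylogarithmic rank. The same graph shows that the exponential dependence on $K$ is correct.

3. **The governing quantity.** For arbitrary graphs and $\mu r\le\log n$, the threshold is $\log n$ divided by the smallest support of a smooth incoherent vector. This holds up to constant factors in the threshold and in the smoothness and incoherence parameters.

Section 2 gives the model and the constructions, Section 3 states the results, and Section 4 concludes. The proofs are in the supplemental material.

### 1.1. Relevant Literature

**1.1.1. Matrix completion without graphs.** The lower bound $\mu r\log n/n$ is due to Candès and Tao (2010), and our lower bound ends with their missed-row argument. Hariri (2026) and Yan et al. (2026) recently proved the matching upper bound. The classical hard instances are built from blocks, which need not be smooth on a given graph.

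Our upper bounds use spread subspaces (Guruswami et al. 2010) and truncation in the style of Mendelson (2015). The efficient algorithm is alternating minimization (Jain et al. 2013), with exceptional rows treated in the spirit of Li et al. (2016) and Gamarnik et al. (2017).

**1.1.2. Matrix completion with side information.** Kalofolias et al. (2014) and Rao et al. (2015) study Laplacian regularization. Sharp thresholds are known for discrete block matrices whose graphs follow stochastic block models (Ahn et al. 2018, Zhang et al. 2021). Yang and Ma (2026) treat inexact feature subspaces, with an error floor proportional to the inexactness. These works do not give exact recovery thresholds for real matrices that are smooth on arbitrary graphs.

**1.1.3. Spectral profile and small-set expansion.** We use a variant of the spectral profile of Goel et al. (2006). Lee et al. (2014) and Louis et al. (2012) proved that many small eigenvalues force a small poorly expanding set, and noisy hypercubes show that their logarithmic loss is needed. Theorem 3 is a version of this phenomenon. Its proof adapts the Gaussian rounding of Raghavendra et al. (2010) and Louis et al. (2012).

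We need two further properties of the rounded vector. It must stay incoherent, and it must be smooth in the norm $\|Mv\|_2$, not only in the quadratic form $v^TMv$. For the latter we use an obstacle problem, which also underlies $\ell_1$-regularized PageRank (Fountoulakis et al. 2019).

### 1.2. Notation

We write $A_i$ for the $i$-th row of $A$, and $\circ$ for the entrywise product. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\|A\|_{2,\infty}$ is the largest row norm. For vectors, $\|\cdot\|$ is the Euclidean norm. A rank-$r$ matrix with compact SVD $U\Sigma V^T$ is $\mu$-incoherent if $\|U\|_{2,\infty}^2\vee\|V\|_{2,\infty}^2\le\mu r/n$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2. Model and Constructions

### 2.1. Graph Smooth Matrices and Their Slack

Let $G_1,G_2$ be undirected graphs on $n$ vertices, with nonnegative weights and Laplacians $\widetilde L_W,\widetilde L_H$. For $\lambda>0$ put

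$$\mathcal A=(I+\lambda\widetilde L_W)^{-1},\quad \mathcal B=(I+\lambda\widetilde L_H)^{-1},\quad M_1=I-\mathcal A,\quad M_2=I-\mathcal B.$$

The matrix $\mathcal A$ is symmetric, entrywise nonnegative and stochastic, with spectrum in $(0,1]$. Hence

$$v^TM_1v=\tfrac12\sum_{i,j}\mathcal A_{ij}(v_i-v_j)^2,\tag{2}$$

and likewise for $M_2$. Throughout, $r\ge2$, $20\le\mu\le n/r$, $\kappa\ge2$ and $\psi>0$.

**Definition 1 (Recovery threshold).** Let $\mathcal C$ be the set of $\mu$-incoherent rank-$r$ matrices with condition number at most $\kappa$ that satisfy the $\psi$-smoothness condition

$$\|X-\mathcal AX\mathcal B\|\le\sqrt{\psi r/n}\,\|X\|.$$

The threshold $p^\star$ is the infimum of those $p$ for which some measurable estimator recovers each $X\in\mathcal C$ exactly with probability at least $0.9$. The estimator may be randomized, and it knows the graphs and all parameters.

Wang et al. impose incoherence on $L_W^{1/2}U$, where $L_W=(1+\beta)I-\beta\mathcal A$. For $\beta\le1$, the binomial series shows that $L_W^{-1/2}$ and $L_W^{1/2}$ have absolute row sums at most $1$ and $2\sqrt{1+\beta}-1<2$, respectively. Their incoherence parameter therefore differs from ours by at most a factor of four.

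**Definition 2 (Slack).** The roughness of a rank-$r$ matrix is $\rho(X)=\|X-\mathcal AX\mathcal B\|/\sigma_r(X)$. Let $\nu$ be its infimum over all $(\mu/10)$-incoherent rank-$r$ matrices. Put

$$\ell=\mu r/n,\qquad \delta=\kappa\sqrt{\psi r/n},\qquad K=\delta/\nu\in(0,\infty].$$

Every $X\in\mathcal C$ has $\rho(X)\le\delta$. Our lower bounds assume $K>32$, which asks that $\mathcal C$ be nonempty with a constant margin.

### 2.2. Incoherent Spectral Profile

**Definition 3 (Profile).** For $x>0$ and $y\ge1/n$, let $s(x,y)$ be the smallest support size of a unit vector $v$ such that $\|v\|_\infty^2\le y$ and $v^TM_kv\le x$ for at least one $k\in\{1,2\}$. We write

$$\overline s=s(\delta/32,\ \ell/10),\qquad \underline s=s(16\delta,\ 16\ell).$$

The constant unit vector is always admissible, so $1/y\le s(x,y)\le n$.

### 2.3. Hypercube of Cliques

**Definition 4.** Let $b\ge4d$ and $n=2^db$. The unweighted graph $H_{d,b}$ consists of $2^d$ disjoint cliques of size $b$. Each clique has one hub vertex, and the hubs are joined as the $d$-dimensional hypercube.

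### 2.4. Two Estimators

Call a matrix *$s$-spread* if $\|v_S\|\le\|v\|/2$ for every $v$ in its row or column space and every set $S$ of at most $s$ coordinates. The *most spread completion* is a $\mu$-incoherent rank-$r$ matrix that agrees with the observations and is $s$-spread for the largest possible integer $s$.

The second estimator is efficient. Let $\Omega$ be the observed set, and let $\mathcal P_\Omega$ set all other entries to zero.

**Algorithm 1 (Constrained alternating minimization).**

1. Set $Y=p^{-1}\mathcal P_\Omega(X)$ and $B=2\sqrt\ell\,\|Y\|$.
2. Take the matrix of the top $r$ right singular vectors of $Y$ and project each row onto the ball of radius $\sqrt\ell$. Let $\widehat V$ be an orthonormal basis of the resulting column space.
3. For each $i$, choose $\widehat W_i$ to minimize $\sum_{j:(i,j)\in\Omega}(X_{ij}-\langle w,\widehat V_j\rangle)^2$ over $\|w\|\le B$. The current estimate is $\widehat W\widehat V^T$.
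4. Replace $\widehat V$ by an orthonormal basis of the column space of $\widehat W$, transpose the data, and return to step 3.

We write $X_t$ for the $t$-th estimate in the original orientation. Neither estimator uses the graphs.

## 3. Theoretical Analysis

We first bound the threshold from both sides by the profile. We then determine how large the profile can be.

**Theorem 1 (Lower bound by the profile).** *If $K>32$, then*

$$p^\star\ge\frac12\wedge\Big(\frac r{2n}\vee\frac{\log n}{128\,\overline s}\Big).$$

*Moreover, for $p\le1/2$, every estimator satisfies*

$$\sup_{X\in\mathcal C}\ \mathbb E\,\frac{\|\widehat X-X\|^2}{\sigma_r(X)^2}\ge\frac{(\delta\wedge1)^2}{3000}\,e^{-64p\overline s}.$$

The next theorem shows that, at moderate rank, smooth vectors of small support are the only obstruction.

**Theorem 2 (Upper bounds by the profile).** *There is an absolute constant $C_0$ such that, for all graphs and each $X\in\mathcal C$, each of the following holds with probability at least $0.9$.*

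*(a) If $p\ge C_0(\mu r+\log n)/\underline s$, then $X$ is the unique most spread completion.*

*(b) If $p\ge C_0(\mu^2r^2\kappa^4/n+\log n/\underline s)$, then Algorithm 1 satisfies $\|X_t-X\|_F\le2^{-t}\sigma_r(X)$ for all $t\ge1$.*

In particular, when $K>32$ and $\mu r\le\log n$,

$$c\,\frac{\log n}{\overline s}\le p^\star\le C\,\frac{\log n}{\underline s}.$$

Since $1/\underline s\le16\mu r/n$, the condition in (b) is never more demanding than (1), up to a constant. Our success probability is a constant, whereas (1) is stated with probability tending to one.

**Theorem 3 (Extremal profiles).**

*(a) Every pair of graphs satisfies $\overline s\le768\,n/(r\wedge e^{K/12288})$.*

*(b) Let $G_1=G_2=H_{d,b}$, $\lambda=1$, and $r\le\binom dk$. Then $0<\nu\le4k/b$ and $\underline s\ge\frac n4\,9^{-256kK}$.*

Substituting Theorem 3(a) into Theorem 1 gives the first part of our main result. Substituting Theorem 3(b) and $\underline s\ge1/(16\ell)$ into Theorem 2(a) gives the second.

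**Theorem 4.** *Fix $\mu\ge20$, and let the constants depend only on $\mu$.*

*(a) For every pair of graphs with $K>32$,*

$$p^\star\ge c\,\Big(1\wedge\frac{r+(r\wedge e^{cK})\log n}{n}\Big).$$

*(b) For $G_1=G_2=H_{d,b}$, $\lambda=1$ and $r\le\binom dk$,*

$$p^\star\le C\,(r\wedge e^{CkK})\,\frac{r+\log n}{n}.$$

*In particular, let $n$ be a power of two, $2\le r\le\frac12\log_2n-2$ and $32<K<\infty$. Taking $d=r$ and $k=1$, the infimum over all models with slack $K$ satisfies*

$$c\,(r\wedge e^{cK})\frac{\log n}{n}\ \le\ \inf p^\star\ \le\ C\,(r\wedge e^{CK})\frac{\log n}{n}.$$

**Remark 1 (When graphs cannot help).** If $K\ge C\log r$, part (a) has the order of the threshold without graphs. This covers graphs made of $r$ equal disconnected communities. They have $\nu=0$, so they save only a constant factor however small $\psi>0$ is.

**Remark 2 (The condition number).** Suppose some $(\mu/10)$-incoherent rank-$r$ matrix with equal singular values is $\psi$-smooth. Then $K\ge\kappa$, so $\kappa\ge C\log r$ removes all but a constant saving.

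The example displays the whole transition. Let $n$ be a power of four, $r=d=\frac12\log_2n-2$, $\mu=20$ and $\sqrt{\psi r/n}=20\nu$. Then $\psi\le400/r$ and $K=20\kappa$. The number of entries needed is $\Theta(n\log n)$ at $\kappa=2$, which is the order of the number of degrees of freedom. It grows as $e^{\Theta(\kappa)}n\log n$ until it reaches $\Theta(n\log^2n)$ at $\kappa\asymp\log\log n$.

## 4. Conclusions

At bounded incoherence and slack above $32$, the largest saving that $\psi$-smoothness can give in exact completion has order $r\wedge\log n$. A hypercube of cliques achieves it at polylogarithmic rank. On every graph, the saving disappears once the slack reaches order $\log r$. The saving comes from excluding sparse singular directions, which is why an estimator can obtain it without reading the graphs.

These results concern worst-case noiseless recovery of square matrices. They do not rule out large gains in approximate or noisy recovery, and the constants are not optimized. Three questions remain open: the range $K\le32$; the gap between Theorems 1 and 2(a) when $\mu r\gg\log n$; and whether the rate of Theorem 2(a) can be achieved efficiently.

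---

# Supplemental Material

Sections A–C prove Theorems 1–3. The technical lemmas are stated where they are needed and proved at the end.

## A. Proof of Theorem 1

The first lemma passes from a matrix to its singular spaces. The second upgrades a bound on $v^TMv$ to a bound on $\|Mu\|$ while keeping the support small.

**Lemma 1.** *If $X=U\Sigma V^T$ has rank $r$ and $\rho(X)\le x$, then $U^TM_1U\preceq xI$ and $\|M_1U\|\le3x$. The same holds for $V$ and $M_2$.*

**Lemma 2.** *Let $M\in\{M_1,M_2\}$ and $x>0$. Let $v$ be a unit vector with at most $s$ nonzero entries and $v^TMv\le x$. Then there is a unit vector $u\ge0$ with*

$$|\operatorname{supp}u|\le16s,\qquad\|u\|_\infty\le2\|v\|_\infty,\qquad\|Mu\|\le12x.$$

Put $\delta_0=\delta/32$, $\ell_0=\ell/10\ge1/n$ and $e=\mathbf 1/\sqrt n$. Since $\nu<\delta_0$, Lemma 1 gives orthonormal $n\times r$ frames $U_0,V_0$ with squared row norms at most $\ell_0$ and $\|M_1U_0\|\vee\|M_2V_0\|\le3\delta_0$. After transposing if necessary, $\overline s$ is attained on $M_2$.

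**1. Planting a sparse direction.** Let $U_1$ consist of $r-1$ orthonormal vectors in $\operatorname{span}(U_0)\cap e^\perp$. Then $U=[e,U_1]$ has squared row norms at most $2\ell_0$, and $\|M_1U_1\|\le3\delta_0$.

Suppose first that $\overline s\le n/32$. Lemma 2 gives a unit vector $u\ge0$ with at most $16\overline s\le n/2$ nonzero entries, $\|u\|_\infty^2\le4\ell_0$ and $\|M_2u\|\le12\delta_0$. By Cauchy–Schwarz, $\langle u,e\rangle^2\le1/2$. Let $w$ be the normalization of $u-\langle u,e\rangle e$. Subtracting the mean from a nonnegative vector does not increase its sup norm, and $M_2e=0$. Therefore

$$\|w\|_\infty^2\le8\ell_0,\qquad\|M_2w\|^2\le288\delta_0^2.$$

Form $V_1$ from $w$ and $r-2$ orthonormal vectors in $\operatorname{span}(V_0)\cap\{e,w\}^\perp$.

If $\overline s>n/32$, construct $V_1$ in the same way as $U_1$, and set $u=e$.

In both cases $V=[e,V_1]$ is orthonormal with squared row norms at most $10\ell_0=\ell$, and $\|M_2V_1\|\le\sqrt{288+9}\,\delta_0\le18\delta_0$. Its span contains the unit vector $u$, which has at most $32\overline s$ nonzero entries.

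**2. A family inside $\mathcal C$.** Let $\Sigma=\operatorname{diag}(3\kappa/4,1,\dots,1)$ and $t=(\delta\wedge1)/50$. Define

$$X_\Xi=(U\Sigma+\Xi)V^T,\qquad \Xi\in\mathbb R^{n\times r},\quad\|\Xi\|_{2,\infty}\le t/\sqrt n.\tag{3}$$

Since $\|\Xi\|\le t\le0.02$, we have $\sigma_r(X_\Xi)\in[0.98,1.02]$ and $\sigma_1(X_\Xi)\in[0.74\kappa,0.76\kappa]$. So the rank is $r$ and the condition number is below $\kappa$.

The row space is $\operatorname{span}(V)$. The column space is spanned by $U+\Xi\Sigma^{-1}$, whose least singular value is at least $0.98$ and whose rows have norm at most $(\sqrt2+0.02)\sqrt{\ell_0}$. Hence $X_\Xi$ is $\mu$-incoherent.

For smoothness, apply the identity $X-\mathcal AX\mathcal B=M_1X+\mathcal AXM_2$ to $U\Sigma V^T$. The term containing $ee^T$ vanishes. The perturbation contributes at most $2t$, so

$$\|X_\Xi-\mathcal AX_\Xi\mathcal B\|\le21\delta_0+2t<0.7\delta\le(\delta/\kappa)\|X_\Xi\|.$$

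Thus $X_\Xi\in\mathcal C$.

**3. Missed rows.** Let $\xi$ be uniform on $\{\pm1\}^n$ and take $\Xi=tn^{-1/2}\xi u^TV$. The perturbation in (3) is then $tn^{-1/2}\xi u^T$.

Call a row missed if it has no observation in $\operatorname{supp}u$. Rows are missed independently, each with probability $q\ge(1-p)^{32\overline s}\ge e^{-64p\overline s}$ when $p\le1/2$. Given the data, the signs of the missed rows are independent and uniform. The average probability of exact recovery is therefore at most $(1-q/2)^n$. If $p\le\log n/(128\overline s)$, this is at most $e^{-\sqrt n/2}<0.9$.

Each missed row also contributes at least $t^2/n$ to the conditional expectation of $\|(\widehat X-X_\Xi)u\|^2$. The average of $\|\widehat X-X_\Xi\|^2$ is thus at least $qt^2$. Dividing by $1.02^2$ proves the error bound.

**4. Rows with few observations.** Let $p\le r/(2n)$, and draw $\Xi$ uniformly from the set in (3). By Markov's inequality and independence, some row has fewer than $r$ observations with probability at least $1-2^{-n}$.

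In that case the map $\Xi\mapsto\mathcal P_\Omega(X_\Xi)$ is constant along some nonzero direction. For each value of its internal randomness, the estimator is correct at no more than one point of each line in that direction. By Fubini's theorem, its conditional success probability is zero. ∎

## B. Proof of Theorem 2

Write $X=U\Sigma V^T$ and put $s=\underline s/16$, so that $1/(256\ell)\le s\le n$. In this section, constants $C$ and $C_1$ do not depend on $C_0$.

Let $\omega_{ij}$ be the sampling indicators. Put $\Gamma_{ij}=\omega_{ij}-p$ and $R_{ij}=\varepsilon_{ij}\omega_{ij}$, where the $\varepsilon_{ij}$ are independent uniform signs. We use three standard facts, in which $T$ is a bounded set of arrays and $a$ ranges over entries.

**(F1)** If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then symmetrization and contraction (Ledoux and Talagrand 1991) give

$$\mathbb E\sup_{x\in T}\sum_a\Gamma_a\phi(x_a)\le2L\,\mathbb E\sup_{x\in T}\sum_aR_ax_a.$$

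**(F2)** Let $\xi$ be $\sup_{x\in T}\sum_a\Gamma_ax_a$ or $\sup_{x\in T}\sum_aR_ax_a$. By Talagrand's inequality (Klein and Rio 2005), with probability at least $1-e^{-z}$,

$$\xi\le2\mathbb E\xi+C\sqrt{pz}\,\sup_T\|x\|_2+Cz\sup_T\|x\|_\infty.$$

**(F3)** If $np\ge\log n$, then $\mathbb E\|R\|+\mathbb E\|\Gamma\|\le C\sqrt{np}$ (Seginer 2000).

**Lemma 3.** *Every $X\in\mathcal C$ is $s$-spread.*

**Lemma 4.** *If $ps\ge C(r+\log n)$, then with probability at least $1-n^{-2}$, for all rows $i$ and all $v\in\operatorname{span}(V)$,*

$$\sum_j\omega_{ij}v_j^2\ge\frac p2\|v\|^2,\qquad\sum_j\omega_{ij}|v_j|\ge\frac p2\sqrt s\,\|v\|.$$

*The same holds for the columns and $U$.*

### B.1. Part (a)

By Lemma 3, it suffices to show that no other $s$-spread, $\mu$-incoherent, rank-$r$ matrix agrees with $X$ on $\Omega$.

**1. Sampling events.** Let $h=8\sqrt{\mu r/s}$ and

$$\mathcal T=\Big\{FV^T+N:\ \sum_i\|F_i\|\le1,\ \ \|F\|_{2,\infty}\le h^2,\ \ \|N\|_*\le\sqrt\ell\Big\}.$$

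We claim that $\mathbb E\sup_{T\in\mathcal T}\langle R,T\rangle\le C\sqrt{p\mu r}$. For the term $N$ this follows from (F3), since $n\ell=\mu r$.

For the other term, put $\zeta_i=(\|(RV)_i\|-2\sqrt{pr})_+$. We have $\mathbb E\|(RV)_i\|\le\sqrt{pr}$ and $\ell\le p$, so (F2) gives $\mathbb E\zeta_i^4\le Cp^2$. Hölder's inequality with weights $\|F_i\|$ yields

$$\langle R,FV^T\rangle\le2\sqrt{pr}+\Big(h^2\sum_i\zeta_i^4\Big)^{1/4}.$$

The claim follows because $nh^2\le2^{14}(\mu r)^2$.

Apply (F1) with $\phi=\pm|\cdot|$, and then Markov's inequality to the resulting nonnegative suprema. With probability at least $0.9$, Lemma 4, the following bounds, and their transposed versions all hold:

$$\sum_{i,j}(\omega_{ij}-p)|N_{ij}|\le C_1\sqrt{p\mu r}\quad\text{whenever }\|N\|_*\le\sqrt\ell,\tag{4}$$

$$\sum_{i,j}(p-\omega_{ij})|T_{ij}|\le C_1\sqrt{p\mu r}\quad\text{whenever }T\in\mathcal T.\tag{5}$$

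Choose $C_0$ large enough that $C_1\sqrt{p\mu r}\le p\sqrt s/64$.

Suppose a competitor $X'=U'\Sigma'V'^T\ne X$ exists. The matrix $Z=(X-X')/\|X-X'\|_F$ vanishes on $\Omega$. Let $a_i$ and $b_j$ be its row and column norms. Call a row or column *heavy* if its norm exceeds $h$, and *light* otherwise.

**2. Heavy rows carry little mass.** Write $Z=ZVV^T+N$. The columns of $N=Z(I-VV^T)$ lie in $\operatorname{span}(U')$, so $N=U'H^T$ with $\|H\|_F\le1$. Consequently

$$\|N_i\|\le\sqrt\ell,\qquad\|N_i\|_1\le\sqrt{\mu r}=h\sqrt s/8.$$

For every diagonal $D$ with $|D_{ii}|\le a_i$, we also have

$$\|DN\|_*\le\|DU'\|_F\|H\|_F\le\sqrt\ell.\tag{6}$$

For a heavy row, $\|(ZVV^T)_i\|\ge a_i-\sqrt\ell\ge a_i/2$. Since $ZVV^T=-N$ on $\Omega$, Lemma 4 gives $\sum_j\omega_{ij}|N_{ij}|\ge p\sqrt s\,a_i/4$.

Multiply by $a_i$ and sum over the heavy rows. With $m=\sum_{i\text{ heavy}}a_i^2$, bounds (4) and (6) give

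$$\frac{p\sqrt s}4\,m\le p\sum_{i\text{ heavy}}a_i\|N_i\|_1+\frac{p\sqrt s}{64}\le\frac{p\sqrt s}8\,m+\frac{p\sqrt s}{64}.$$

Hence $m\le1/8$. The same bound holds for the heavy columns.

**3. Large entries carry at most half the mass.** Let $E=\{(i,j):Z_{ij}^2>(a_i\vee b_j)^2/s\}$. It has fewer than $s$ entries in each row and each column.

The columns of $Z'=UU^TZ$ lie in $\operatorname{span}(U)$, and the rows of $Z''=(I-UU^T)Z$ lie in $\operatorname{span}(V')$. Both $X$ and $X'$ are $s$-spread, and $\|Z'\|_F^2+\|Z''\|_F^2=1$. Therefore

$$\|\mathcal P_E(Z)\|_F\le\tfrac12(\|Z'\|_F+\|Z''\|_F)\le1/\sqrt2.$$

**4. Combination.** By steps 2 and 3, the entries outside $E$ that lie in a light row and a light column have squared mass at least $1/4$. Each satisfies $Z_{ij}^2\le(a_i+b_j)|Z_{ij}|/\sqrt s$. After transposing if necessary,

$$\sum_{i\text{ light}}a_i\|Z_i\|_1\ge\sqrt s/8.$$

Let $D_{ii}=a_i$ on light rows and $D_{ii}=0$ on the others. Then $\|(DZV)_i\|\le a_i^2\wedge h^2$, so (6) shows that $DZ\in\mathcal T$. As $DZ$ vanishes on $\Omega$, bound (5) gives $p\sqrt s/8\le p\sqrt s/64$, a contradiction. ∎

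### B.2. Part (b)

Write $\sigma_k=\sigma_k(X)$ and $\theta=\ell\sqrt{n/p}$, so that $\kappa^2\theta\le C_0^{-1/2}$. Lemma 4 applies because $r/s\le256\mu r^2/n$. For matrices $P,Q,T$ with $n$ rows,

$$\|(\Gamma\circ PQ^T)T\|_F\le\|\Gamma\|\,\|P\|_{2,\infty}\Big(\sum_j\|Q_j\|^2\|T_j\|^2\Big)^{1/2},\tag{7}$$

since row $i$ on the left equals $P_i\sum_j\Gamma_{ij}Q_j^TT_j$.

Let $\Delta=Y-X=p^{-1}\Gamma\circ X$. Then $\mathbb E\|\Delta V\|_F^2\le\ell\|X\|_F^2/p\le\theta^2\sigma_1^2$, and likewise for $\Delta^TU$. With probability at least $0.9$, Lemma 4 holds together with

$$\|\Gamma\|\le C\sqrt{np},\qquad\|\Delta V\|_F+\|\Delta^TU\|_F\le C\theta\sigma_1.$$

On this event, (7) gives $\|\Delta\|\le C\theta\sigma_1\le\sigma_r/4$. Hence $\sqrt\ell\,\sigma_1\le B\le2.5\sqrt\ell\,\sigma_1$. We show that the algorithm maintains

$$\|\widehat V\|_{2,\infty}\le5\kappa\sqrt\ell,\qquad\epsilon:=\|X(I-\widehat V\widehat V^T)\|_F\le\sigma_r/10,\tag{8}$$

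and that each step at least halves $\epsilon$.

**1. Initialization.** Let $\widetilde V$ contain the top right singular vectors of $Y$. Since $\sigma_r-\sigma_{r+1}(Y)\ge3\sigma_r/4$, the $\sin\Theta$ theorem of Wedin (1972) gives an orthogonal $O$ with

$$\|\widetilde V-VO\|_F\le C(\|\Delta V\|_F+\|\Delta^TU\|_F)/\sigma_r\le C\kappa\theta.$$

The rows of $VO$ lie in the ball of radius $\sqrt\ell$, so projecting onto that ball does not increase this distance. The projected matrix thus has least singular value at least $1/2$. It follows that $\|\widehat V\|_{2,\infty}\le2\sqrt\ell$ and $\epsilon\le C\kappa^2\theta\sigma_r$, which gives (8).

**2. Exceptional rows.** Assume (8). The rows of $W=X\widehat V$ are feasible in step 3 of the algorithm. Put $Q=V^T\widehat V$, $J=\widehat V-VQ$ and $y_j=\|J_j\|^2$. Then

$$\sum_jy_j=r-\|Q\|_F^2\le\epsilon^2/\sigma_r^2\le0.01,\qquad y_j\le36\kappa^2\ell,\qquad\sigma_r(Q)^2\ge0.99.$$

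Call row $i$ exceptional if $\sum_j\omega_{ij}y_j>p/25$. Such a row has $(\Gamma y)_i>0.03p$. The number of exceptional rows is therefore at most

$$C\|\Gamma\|^2\|y\|^2/p^2\le Cn\kappa^2\ell\epsilon^2/(p\sigma_r^2).$$

Each contributes at most $4B^2$ to $\|\widehat W-W\|_F^2$. Together they contribute at most $C\kappa^4\theta^2\epsilon^2$.

**3. The other rows.** For any other row, Lemma 4 and the triangle inequality give

$$\sum_j\omega_{ij}\widehat V_j^T\widehat V_j\succeq\big(\sqrt{0.99p/2}-\sqrt p/5\big)^2I\succeq\tfrac p4I.$$

Write $N=X(I-\widehat V\widehat V^T)=UH^T$, where $\|H\|_F=\epsilon$. The optimality condition for constrained least squares gives

$$\|\widehat W_i-W_i\|\le\frac4p\|(\mathcal P_\Omega(N)\widehat V)_i\|.$$

Since $N\widehat V=0$, we have $\mathcal P_\Omega(N)\widehat V=(\Gamma\circ N)\widehat V$. By (7), these rows contribute at most $C\kappa^2\theta^2\epsilon^2$.

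**4. Combination.** For large $C_0$ we obtain $\|\widehat W-W\|_F\le\epsilon/4$, and so $\sigma_r(\widehat W)\ge\sigma_r/2$. An orthonormal basis $\widehat U$ of its column space has row norms at most $2B/\sigma_r\le5\kappa\sqrt\ell$. Since $W=U\Sigma Q$,

$$\|(I-\widehat U\widehat U^T)X\|_F\le\|\widehat W-W\|_F/\sigma_r(Q)\le\epsilon/2.$$

This is (8) for the transposed problem, with $\epsilon$ halved. Finally, $\|\widehat W\widehat V^T-X\|_F\le5\epsilon/4$, which proves the stated rate. ∎

## C. Proof of Theorem 3

### C.1. Part (a)

**Lemma 5.** *Let $U$ be an orthonormal $n\times r$ frame with $\|U\|_{2,\infty}^2\le y$ and $U^TM_1U\preceq xI$, where $x>0$. If $192/r\le\alpha\le1/4$, then*

$$s\big(192x\log(1/\alpha),\,y\big)\le4\alpha n.$$

Put $\alpha=(192/r)\vee e^{-K/12288}$. It suffices to prove $\overline s\le4\alpha n$, which is immediate if $\alpha>1/4$.

Otherwise let $x=\delta/(6144\log(1/\alpha))$. Then $x>0$ and $x\ge2\nu$, so some $(\mu/10)$-incoherent rank-$r$ matrix has roughness at most $x$. By Lemma 1, its left singular frame satisfies the hypotheses of Lemma 5 with $y=\ell/10$. Since $192x\log(1/\alpha)=\delta/32$, the result follows. ∎

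### C.2. Part (b)

Let $\chi_T$, for $T\subseteq[d]$, be the Walsh characters of the hypercube. Let $P$ project $\mathbb R^b$ onto $\mathbf 1^\perp$, and let coordinate $1$ be the hub. On $\chi_T\otimes\mathbb R^b$ with $|T|=m$, the Laplacian of $H_{d,b}$ acts as

$$L_m=bP+2m\,e_1e_1^T.$$

**1. Bounding $\nu$.** Let $\vartheta$ be the least eigenvalue of $L_k$, with unit eigenvector $\varphi$. Testing with the constant vector gives $\vartheta\le2k/b$. Since $2k\varphi_1^2\le\vartheta$, we have $\varphi_1^2\le1/b$. By Perron–Frobenius and symmetry, the other $b-1$ coordinates are equal. Hence $\|\varphi\|_\infty^2\le2/b$.

Let $U$ have columns $2^{-d/2}\chi_T\otimes\varphi$ for $r$ distinct sets $T$ of size $k$. Then $UU^T$ is $2$-incoherent, and

$$\nu\le\rho(UU^T)=1-(1+\vartheta)^{-2}\le4k/b.$$

By Lemma 1 and $r\ge2$, $\nu$ is at least the second smallest eigenvalue of $M_1$. That eigenvalue is positive because the graph is connected.

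**2. Comparison with the hypercube.** For $y=a\mathbf 1/\sqrt b+z$ with $z\perp\mathbf 1$,

$$y^TL_my=b\|z\|^2+2m(a/\sqrt b+z_1)^2\ge(b-2m)\|z\|^2+ma^2/b.$$

As $b\ge4d$, this gives $L_m\succeq\frac b2P+\frac mb(I-P)$. Inversion reverses the semidefinite order, so

$$I-(I+L_m)^{-1}\succeq\tfrac12P+\tfrac m{2b}(I-P).\tag{9}$$

**3. Smooth vectors have large support.** Let $v$ be a unit vector with $v^TM_1v\le x$, and put $j=\lfloor4bx\rfloor$. We claim that $|\operatorname{supp}v|\ge n9^{-j}/4$. If $j\ge b$, this holds because $n\le b2^{b/4}\le9^b$.

Otherwise, let $\Pi$ project onto the functions that are constant on each clique and have Walsh degree at most $j$. By (9), $M_1\succeq\frac{j+1}{2b}(I-\Pi)$. Hence $g=\Pi v$ satisfies $\|g\|^2\ge1/2$.

Bonami's lemma (O'Donnell 2014, Chapter 9) states that $\mathbb Eg^4\le9^j(\mathbb Eg^2)^2$ for functions of degree at most $j$ under the uniform measure. With Hölder's inequality, this gives

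$$\|g\|^2=\langle v,g\rangle\le|\operatorname{supp}v|^{1/4}\|g\|_4\le\big(9^j|\operatorname{supp}v|/n\big)^{1/4}\|g\|,$$

which proves the claim. Taking $x=16\delta=16K\nu\le64kK/b$ completes the proof. ∎

## Proofs of Technical Lemmas

**Proof of Lemma 1.** Put $E=X-\mathcal AX\mathcal B$, $\widehat A=U^T\mathcal AU$ and $\widehat B=V^T\mathcal BV$. Both compressions have spectrum in $(0,1]$, and $U^TEV=\Sigma-\widehat A\Sigma\widehat B$. If $z$ is a unit eigenvector of $\widehat A$ with eigenvalue $a$, then

$$\|E\|\ge\|z^T\Sigma(I-a\widehat B)\|\ge(1-a)\sigma_r(X).$$

Thus $U^TM_1U\preceq xI$. By symmetry, $V^TM_2V\preceq xI$.

If $x>1/2$, then $\|M_1U\|\le1\le3x$. Otherwise $\|\widehat B^{-1}\|\le2$, and the identity

$$(I-UU^T)EV=(I-UU^T)M_1U\Sigma\widehat B$$

gives $\|(I-UU^T)M_1U\|\le2x$. Adding the component in $\operatorname{span}(U)$ gives $\|M_1U\|\le3x$. ∎

**Proof of Lemma 2.** By (2), we may replace $v$ by $|v|$. Put $\tau=1/(8x)$ and $t=1/(16\sqrt s)$. Let $y$ minimize

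$$\tfrac12\|y-v\|^2+\tfrac\tau2\,y^TMy+t\,\mathbf 1^Ty\qquad\text{over }y\ge0.$$

The objective at $v$ is at most $1/8$. Hence $\|y-v\|\le1/2$ and $\|y\|\ge1/2$.

Set $g=v-y-\tau My$. The optimality conditions say that $g_j\le t$ for all $j$, with equality when $y_j>0$. When $y_j=0$, we have $(My)_j\le0$, because $M$ has nonpositive off-diagonal entries. Thus $0\le g_j\le t$ for all $j$.

Since $\mathbf 1^TM=0$, we also have $\sum_jg_j\le\sum_jv_j\le\sqrt s$. Consequently

$$|\operatorname{supp}y|\le\sqrt s/t=16s,\qquad\|g\|^2\le t\sqrt s=1/16.$$

It follows that $\|My\|\le(\|v-y\|+\|g\|)/\tau\le6x$.

At a largest coordinate $j$ of $y$, we have $(My)_j\ge0$, so $y_j\le v_j$. The vector $u=y/\|y\|$ therefore has all three properties. ∎

**Proof of Lemma 3.** Suppose a unit vector $u\in\operatorname{span}(U)$ has $\|u_S\|>1/2$ for some $|S|\le s$. Put $v_j=(|u_j|-1/(4\sqrt s))_+$. Then $\|v\|>1/4$ and $\|v\|_\infty^2\le\ell$, and $v$ has fewer than $16s=\underline s$ nonzero entries. By (2) and Lemma 1, $v^TM_1v\le u^TM_1u\le\delta$. So $v/\|v\|$ contradicts the definition of $\underline s$. The row space is treated in the same way. ∎

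**Proof of Lemma 4.** Let $\phi(z)=z^2\wedge(1/s)$, which is $(2/\sqrt s)$-Lipschitz. A unit vector $v\in\operatorname{span}(V)$ has fewer than $s$ entries with $v_j^2>1/s$. By Lemma 3, $\sum_j\phi(v_j)\ge3/4$.

Fix $i$, and let $\xi$ be the supremum of $\sum_j(p-\omega_{ij})\phi(v_j)$ over such $v$. By (F1), $\mathbb E\xi\le4\sqrt{pr/s}$. We also have $\phi\le1/s$ and $\sum_j\phi(v_j)^2\le1/s$. By (F2), with probability at least $1-n^{-3}$,

$$\xi\le C\Big(\sqrt{p(r+\log n)/s}+\frac{\log n}s\Big)\le\frac p4.$$

A union bound gives $\sum_j\omega_{ij}\phi(v_j)\ge p/2$ for all $i$ and all such $v$. Both assertions follow from $\phi(z)\le z^2\wedge(|z|/\sqrt s)$. ∎

**Proof of Lemma 5.** Let $\gamma$ be standard normal, and choose $t$ with $\mathbb P(|\gamma|>t)=\alpha$. Then $1\le t^2\le2\log(1/\alpha)$. Define

$$f(z)=1\wedge t(|z|-t)_+,\qquad m=\mathbb Ef(\gamma)^2.$$

For $z>0$, the ratio of $\mathbb P(\gamma>z)$ to the normal density at $z$ lies between $z/(1+z^2)$ and $1/z$. This gives $\mathbb P(|\gamma|>t+1/t)\ge e^{-3/2}\alpha/2.5\ge\alpha/12$. Therefore

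$$\alpha/12\le m\le\alpha,\qquad\mathbb Ef'(\gamma)^2\le t^2\alpha.$$

Write $U_j=a_j\theta_j$ with $a_j\ge0$ and $\|\theta_j\|=1$, and put $c_{ij}=\langle\theta_i,\theta_j\rangle$. For a standard Gaussian vector $g\in\mathbb R^r$, let

$$v_j=a_jf(\langle g,\theta_j\rangle).$$

Then $\|v\|_\infty^2\le y$, $\mathbb E|\operatorname{supp}v|\le\alpha n$ and $\mathbb E\|v\|^2=rm$.

*Energy.* Let $f_k$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $\sum_kkf_k^2=\mathbb Ef'(\gamma)^2$. Using $1-c^k\le k(1-c)$ for $|c|\le1$,

$$\begin{aligned}\mathbb E(v_i-v_j)^2&=(a_i-a_j)^2m+2a_ia_j\sum_kf_k^2(1-c_{ij}^k)\\&\le t^2\alpha\big[(a_i-a_j)^2+2a_ia_j(1-c_{ij})\big]=t^2\alpha\|U_i-U_j\|^2.\end{aligned}$$

By (2), $\mathbb E\,v^TM_1v\le t^2\alpha\operatorname{tr}(U^TM_1U)\le t^2\alpha rx$.

*Norm.* The function $f^2$ is even, so its Hermite expansion has no term of degree one. The covariance of $f^2(\langle g,\theta_i\rangle)$ and $f^2(\langle g,\theta_j\rangle)$ is therefore at most $c_{ij}^2\,\mathbb Ef(\gamma)^4\le c_{ij}^2m$. Hence

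$$\operatorname{Var}\|v\|^2\le m\sum_{i,j}\langle U_i,U_j\rangle^2=rm.$$

Since $rm\ge r\alpha/12\ge16$, Chebyshev's inequality gives $\mathbb P(\|v\|^2<rm/2)\le1/4$.

*Combination.* Two applications of Markov's inequality now show that, with probability at least $1/4$,

$$\|v\|^2\ge r\alpha/24\ge1,\qquad|\operatorname{supp}v|\le4\alpha n,\qquad v^TM_1v\le4t^2\alpha rx.$$

For such an outcome, $v/\|v\|$ has squared entries at most $y$ and quadratic form at most $96t^2x\le192x\log(1/\alpha)$. ∎
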